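# Spoilers Without Forwardness: Entailment of Unions of Conjunctive Queries in Locally Forest-Like Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczyk reduced (finite) entailment of unions of conjunctive queries (UCQs) in locally-forward description logics to exponentially many satisfiability tests of polynomial size. We extend this theorem to locally forest-like logics, which may have inverse roles and self-loops. The tests have size polynomial in the input and in the number of minimal edge cuts of the fork-rewritten query, a number that is at most quadratic in the forward case. If models are closed under adding nameless copies and deleting nameless components, *one* test suffices. If the forests can moreover be chosen polynomially branching, one polynomial-size test decides unrestricted entailment whenever the rewritten query excludes a fixed theta graph as a minor. This yields a dichotomy for every logic between $\mathcal{ALCI}$ or $\mathcal{ALC}_{\mathsf{Self}}$ and $\mathcal{ZIQ}$. Over a minor-closed class of query graphs, unrestricted UCQ entailment is ExpTime-complete if the class omits some theta graph, and 2ExpTime-complete otherwise.

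## 1 Preliminaries

**DLs.** We use the standard syntax and semantics of description logics (DLs) [BHLS17], without the unique name assumption. The logic $\mathcal{ALC}^\cap$ allows conjunctions of role names in existential restrictions. Its knowledge bases (KBs) consist of concept inclusions (GCIs) and assertions $C(a)$, $r(a,b)$, $\neg r(a,b)$. The set $\mathsf{ind}(\mathcal K)$ of individual names in a KB $\mathcal K$ is assumed to be non-empty.

An *abstract DL* is a logic $\mathcal L$ with two properties. The truth of a KB does not depend on symbols absent from it. For every $\mathcal L$-KB $\mathcal K$ and $\mathcal{ALC}^\cap$-KB $\mathcal S$, the union $\mathcal K\cup\mathcal S$ can be written as an $\mathcal L$-KB in polynomial time. We call $\mathcal L$ *two-way* if $\mathcal S$ may also use concepts $\exists r.\mathsf{Self}$ and inverse roles, including inside role conjunctions.

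Our main example is $\mathcal{ZIQ}$ [CEO09]. Its *simple roles* $s$ are built from role names and their inverses with $\cap,\cup,\setminus$. Its concepts are built with Boolean operators, $\exists s.\mathsf{Self}$, ${\geq}n\,s.C$ with $n$ in binary, and $\exists\rho.C$, where $\rho$ is a regular expression over simple roles and concept tests. Simple roles may also occur in assertions and role inclusions. Dropping inverses and $\mathsf{Self}$ gives $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$. Dropping regular expressions gives $\mathcal{ALCHIQ}b_{\mathsf{Self}}$.

A KB $\mathcal K$ is *component-closed* if its models are closed under the following two operations.

- *Copying*: add a disjoint copy of the model that carries no individual names.
- *Pruning*: keep only the elements joined to an individual of $\mathcal K$ by an undirected path along role names of $\mathcal K$.

All $\mathcal{ZIQ}$-KBs are component-closed.

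**Graphs.** Let $G$ be a finite connected graph with vertex set $V$. For $U\subseteq V$, let $\Gamma(U)$ be the set of neighbours of $U$ outside $U$, and let $\Gamma[U]=U\cup\Gamma(U)$. Two sets *touch* if they intersect or are joined by an edge. A *piece* is a set $B$ such that $B$ and $V\setminus B$ are both non-empty and connected. Thus pieces are the sides of minimal edge cuts.

**Fact 1.1.** *If $A\subseteq V$ is non-empty and connected, then every component of $G-A$ is a piece. The pieces can be listed in time polynomial in $|V|$ and their number.*

*Proof.* Every component of $G-A$ is adjacent to $A$, which gives the first claim. For the second, start with the components of the graphs $G-v$. Repeatedly delete from a listed piece a vertex adjacent to its complement, and list the resulting components. These are pieces. Every piece $B$ is reached, as one sees by growing $V\setminus B$ as a connected set, one vertex at a time. ∎

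For $t\geq1$, the *theta graph* $\theta_t$ consists of two vertices joined by $t$ internally disjoint paths, each with $t$ inner vertices.

**Morphisms and forests.** A *structure* is an interpretation that may leave individual names undefined. Let $\mathsf N$ be a finite set of individual names. An element is *named* if it interprets a member of $\mathsf N$. An $\mathsf N$-*homomorphism* preserves concept names, role names and the defined members of $\mathsf N$.

Let $F$ be a set of role names, thought of as the forward roles. A structure is an $(\mathsf N,F)$-*forest* if some of its unnamed elements can be given a parent, without creating cycles, so that every $r$-edge $(v,w)$ satisfies one of the following:

- $v$ and $w$ are named;
- $v$ is the parent of $w$;
- $r\notin F$, and either $v=w$ or $w$ is the parent of $v$.

The *skeleton* of the forest is its undirected parent–child graph with all named elements merged into one node $\star$. It is acyclic, and each of its edges comes from exactly one parent–child pair. We write $\bar v$ for the node of an element $v$.

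**Queries.** A conjunctive query (CQ) is a set of atoms $A(x)$ and $r(x,y)$ whose variables are existentially quantified. Its *Gaifman graph* joins distinct variables that share an atom. A UCQ is a disjunction of CQs, and its *components* are the connected components of its disjuncts. A *countermodel* for $\mathcal K$ and $q$ is a model of $\mathcal K$ with no match of $q$. We write $\mathcal K\models_{(\mathrm{fin})}q$ if there is no (finite) countermodel.

**Decision problems.** Let $\mathsf{SAT}_{\mathcal L}(n)$ be the time needed to decide (finite) satisfiability of $\mathcal L$-KBs of size at most $n$. Lutz [Lut08] introduced spoilers to place CQ entailment for $\mathcal{ALCHQ}$ in ExpTime. Bednarczyk [Bed21] turned them into a general theorem: (finite) UCQ entailment in a (finitary) locally-forward DL is decidable in time
$$\mathsf{exp}(|\mathcal K|+|q|)\cdot\mathsf{SAT}_{\mathcal L}(\mathsf{poly}(|\mathcal K|+|q|)).$$
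Its journal development by Bednarczyk and Rudolph [BR23] covers further locally-forward logics and also makes exponentially many tests. These two papers are the closest to ours.

Without forwardness, entailment is 2ExpTime-hard, both for $\mathcal{ALCI}$ [Lut07] and for $\mathcal{ALC}_{\mathsf{Self}}$ [BR22]. For $\mathcal{ZIQ}$, satisfiability is ExpTime-complete and entailment is 2ExpTime-complete [CEO09, BR19]. Entailment drops to ExpTime for tree-shaped queries, by rolling-up [HT00], and for queries with boundedly many atoms [BR19]. Structural conditions giving ExpTime are also known for $\mathcal{SH}$, which has no inverses [OŠE08]. We know of no earlier classification of query graphs for logics with inverses or $\mathsf{Self}$.

## 2 Query entailment in locally forest-like description logics

Throughout, $\mathsf N=\mathsf{ind}(\mathcal K)$. An $F$-*forest match* of a CQ in $\mathcal I$ consists of a match $\pi$ in an $(\mathsf N,F)$-forest $\mathcal W$ and an $\mathsf N$-homomorphism $h:\mathcal W\to\mathcal I$.

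**Definition 2.1.** A KB $\mathcal K$ is *(finitely) locally $F$-forest-like* if for every (finite) model $\mathcal I$ and every $n$ there is a (finite) model $\mathcal J$ with the following property. Each connected CQ with at most $n$ variables that holds in $\mathcal J$ has an $F$-forest match in $\mathcal I$.

It is $(F,d)$-*narrow* if for every model $\mathcal I$ there are a model $\mathcal J$ and $\mathsf N$-homomorphisms $\mathcal J\to\mathcal W\to\mathcal I$, where $\mathcal W$ is an $(\mathsf N,F)$-forest whose elements have at most $d$ children each.

Every $(F,d)$-narrow KB is locally $F$-forest-like. The setting of [Bed21] is a special case as well.

**Fact 2.2.** *Every KB of a (finitary) locally-forward DL in the sense of [Bed21] is (finitely) locally $F$-forest-like, where $F$ is the set of all role names.*

*Proof.* Given $\mathcal I$ and $n$, the definition in [Bed21] supplies a (finite) model $\mathcal J$ whose $n$-neighbourhoods map $\mathsf N$-homomorphically to $\mathcal I$. Each of them is a forward tree or a forward forest rooted in its named elements. After forgetting the names in the first case, each is an $(\mathsf N,F)$-forest. A match of a connected CQ with at most $n$ variables lies in one such neighbourhood. ∎

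### 2.1 An informal outline

A *spoiler* is a KB that we add to $\mathcal K$ in order to exclude forest matches of the query. In a forward forest, the part of a query matched below an edge collapses to a tree and can be rolled up into a concept. With inverses or loops, there may be exponentially many ways to collapse it. We therefore record only *which part* of the query has been matched. Fresh concept names for partial matches are also used in [BR19]. The point here is that few of them are needed.

Steps I and II show that two names per piece suffice. Step III replaces the enumeration of spoilers by one small TBox. Steps IV and V treat queries with many pieces but no large theta minor. There we cut the query at a few variables matched close to each other, and identify their images by colours. Step VI assembles the main theorems, and Section 3 shows that the restriction on theta minors is optimal among minor-closed ones.

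### 2.2 Step I: Fork classes and pieces

Let $p$ be a component of $q$. Let $\approx$ be the least equivalence on its variables such that
$$r(x,y),\ s(x',y')\in p,\quad r,s\in F,\quad y\approx y'\qquad\Longrightarrow\qquad x\approx x'.$$
This is Lutz's maximal fork rewriting [Lut08], applied to forward roles only. The graph $G_F(p)$ has the classes of $\approx$ as vertices, and two distinct classes are adjacent if an atom links them. In particular, $G_\emptyset(p)$ is the Gaifman graph.

Let $\beta_F(q)$ be the total number of pieces in the graphs $G_F(p)$. We call $q$ $(F,t)$-*theta-free* if none of these graphs has a $\theta_t$ minor.

**Lemma 2.3.**

1. *A match $\pi$ of $p$ in an $(\mathsf N,F)$-forest sends each class either to a single unnamed element or into the named elements.*
2. *If all role names of $q$ are in $F$, then $\beta_F(q)\leq2|q|^2$ and $q$ is $(F,3)$-theta-free.*

*Proof.* A forward edge into an unnamed element starts at its parent, and a forward edge into a named element starts at a named element. So the equivalence "$\pi(x)$ and $\pi(x')$ are equal or both named" satisfies the implication above. This proves (1).

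In (2), the role atoms entering a class all start in one class. Hence $G_F(p)$ has no more edges than vertices. It therefore has at most one cycle, and at most two edges leave any piece. ∎

By (1), a match sends each class to a node of the skeleton, and adjacent classes to equal or adjacent nodes. Until Step VI we fix $p$ and write $G=G_F(p)$, with vertex set $V$. We identify a set of classes with its set of variables. Let $\partial B$ be the set of variables in $B$ that share an atom with a variable outside $B$.

**Lemma 2.4.** *Let $A\subseteq V$ be non-empty and connected, and let $\Phi\subseteq V\setminus A$. Then $\Phi$ is covered by pairwise non-touching pieces disjoint from $A$. Each of these pieces $B$ contains a component $C$ of $G[\Phi]$ such that all edges leaving $B$ start in $C$.*

*Proof.* For a component $C$ of $G[\Phi]$, let $O_C$ be the component of $G-C$ containing $A$, and put $B_C=V\setminus O_C$. By Fact 1.1 this is a piece, and all edges leaving it start in $C$.

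Let $C'$ be another component of $G[\Phi]$. It lies inside $B_C$ or inside $O_C$. If $C'\subseteq B_C$, then the connected set $O_C\supseteq A$ avoids $C'$, so $B_{C'}\subseteq B_C$. The case $C\subseteq B_{C'}$ is symmetric.

In the remaining case, the connected set $B_C$ avoids $C'$ and meets $O_{C'}$, so it is disjoint from $B_{C'}$. An edge between the two pieces would join $C$ to $C'$, which is impossible. The inclusion-maximal sets $B_C$ are therefore as required. ∎

Given a match $\pi$ in a forest, say that a piece $B$ *hangs at* $v$ if $\pi$ sends $\partial(V\setminus B)$ to $v$ and sends $\partial B$ to a single element $w$ with $\bar w\neq\bar v$.

**Lemma 2.5.** *Let $\omega$ be a node of the skeleton. Let $A\subseteq V$ be non-empty and connected, and suppose that every edge leaving $A$ has an endpoint mapped to $\omega$. Then the classes outside $A$ that are not mapped to $\omega$ are covered by pairwise non-touching pieces disjoint from $A$, each hanging at some $v$ with $\bar v=\omega$.*

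*Proof.* Apply Lemma 2.4 to the set $\Phi$ of these classes, and consider a resulting pair $C\subseteq B$. An edge leaving $B$ starts in $C$ and ends outside $\Phi$. Its end is mapped to $\omega$, by the assumption if it is in $A$ and by the definition of $\Phi$ otherwise. The image of $C$ is connected and avoids $\omega$, so it contains only one neighbour of $\omega$. Hence all atoms leaving $B$ are mapped to one skeleton edge, and thus to one parent–child pair. ∎

### 2.3 Step II: Rolling up pieces

Take fresh concept names $P_B$, for $B$ a piece or $B=V$, and $Q_B$, for $B$ a piece. In the *intended expansion* of an interpretation:

- $P_B$ holds at $v$ if the atoms within $B$ have a match sending $\partial B$ to $v$;
- $Q_B$ holds at $v$ if the atoms with a variable in $B$ have a match sending all variables outside $B$ to $v$.

We also write $M_p$ for $P_V$. In the intended expansion it holds everywhere if $p$ has a match, and nowhere otherwise.

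A *base* of $B$ is a non-empty set of classes $X\subseteq B$ such that all components of $G[B\setminus X]$ are pieces. We call these components its *parts*. Put $L_r=\bot$ for $r\in F$ and $L_r=\exists r.\mathsf{Self}$ otherwise. Let $\mathrm{Loc}(B,X)$ be the conjunction of

- $A$, for all $A(x)\in p$ with $x\in X$;
- $L_r$, for all $r(x,y)\in p$ with $x,y\in X$;
- $Q_D$, for all parts $D$.

For a piece $B$, let $R_B$ contain $r$ for each atom $r(x,y)$, and $r^-$ for each atom $r(y,x)$, where $x\notin B$ and $y\in B$. We use the following GCIs.

**(A1)** $\exists(\bigcap R_B).P_B\sqsubseteq Q_B$ for each piece $B$, unless $R_B$ contains some $r$ and $s^-$ with $r,s\in F$.

**(A2)** $\mathrm{Loc}(B,X)\sqsubseteq P_B$. For a piece $B$, the set $X$ consists of the classes meeting $\partial B$. For $B=V$, it is any single class. By Fact 1.1, $X$ is a base.

**(A3)** $\mathrm{Loc}(B,X)\sqcap L\sqsubseteq Q_B$ for each piece $B$ and each base $X$ that is a single class or has the form $\Gamma(Y)\cap B$ for a piece $Y$. Here $L$ is the conjunction of the $L_r$ over all $r$-atoms linking $X$ with $V\setminus B$.

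Their total size is polynomial in $|q|+\beta_F(q)$. If all role names of $q$ are in $F$, they can be written in $\mathcal{ALC}^\cap$, because $\exists(\bigcap_i r_i^-).P\sqsubseteq Q$ is equivalent to $P\sqsubseteq\forall(\bigcap_i r_i).Q$.

Named elements need a further family of rules, which may be exponentially large.

**(A4)** Let $B$ be a piece or $V$, and let $X\supseteq\partial B$ be a base of $B$. Let $\nu$ map the variables of $X$ to $\mathsf N$. Suppose that $\nu$ sends all of $\partial B$ to $a\in\mathsf N$ and, for each part $D$, sends $\partial(V\setminus D)$ to a single name $a_D$. The rule has the conclusion $P_B(a)$. Its premises are the assertions $A(\nu x)$ and $r(\nu x,\nu y)$ for the atoms within $X$, and $Q_D(a_D)$ for the parts.

**Lemma 2.6.** *The intended expansion of any interpretation satisfies (A1)–(A4).*

*Proof.* For (A1), extend the match witnessing $P_B$ by sending the outside variables to the current element. In the other cases, send $X$ to the current element, or to the individuals given by $\nu$, and add the matches witnessing the $Q_D$. These matches are compatible because the parts do not touch. Every required atom is covered by a premise. ∎

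Say that $\mathcal I$ *detects* $p$ if $h(\pi(x))\in M_p^{\mathcal I}$ for every $F$-forest match $(\pi,h)$ of $p$ in $\mathcal I$ and every variable $x$ of $p$.

**Lemma 2.7.** *Every interpretation satisfying (A1)–(A4) detects $p$.*

*Proof.* Fix $(\pi,h)$. We prove three claims, in this order, by induction on $|B|$. The lemma is the first claim for $B=V$.

1. If $B$ is a piece or $V$, $w$ is in the image of $\pi$, and $\pi(\partial B)\subseteq\{w\}$, then $P_B$ holds at $h(w)$.
2. If a piece $B$ hangs at $v$, then $Q_B$ holds at $h(v)$.
3. If $B$ is a piece and $\pi$ sends $\partial(V\setminus B)$ to an unnamed element $v$, then $Q_B$ holds at $h(v)$.

*Claim 1, for unnamed $w$.* Take $X$ as in (A2), choosing a class mapped to $w$ if $B=V$. By Lemma 2.3, all of $X$ is mapped to $w$. Role atoms within $X$ become loops at $w$, so their roles are outside $F$. Claim 3 applies to the parts, and (A2) finishes the case.

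*Claim 1, for named $w$.* Apply Lemma 2.5 with $\omega=\star$ and $A=V\setminus B$. If $B=V$, let $A$ instead consist of one class mapped to $\star$. Let $X$ be $B$ without the resulting pieces $D$. It is mapped to named elements.

A variable of $\partial B$ in some $D$ would belong to $\partial D$ and so have an unnamed image. Hence $\partial B\subseteq X$, and $A\subseteq X$ if $B=V$. Thus $X$ is a base with parts $D$, and Claim 2 applies to them. Choose one name for each named element and apply (A4).

*Claim 2.* Let $\pi(\partial B)=\{w\}$. All roles of $R_B$ hold of $(v,w)$. The exception in (A1) does not arise, since it would make $v$ and $w$ parents of each other. Apply Claim 1 and (A1).

*Claim 3.* Choose a class $y\in B$ adjacent to $V\setminus B$. If $y$ is mapped to $v$, put $X=\{y\}$, which is a base by Fact 1.1.

Otherwise, Lemma 2.5 with $A=V\setminus B$ gives a piece $Y\subseteq B$ that contains $y$ and hangs at $v$. If $Y=B$, use Claim 2. If not, put $X=\Gamma(Y)\cap B$, which is non-empty. The components of $G[B\setminus X]$ are $Y$ and the components left after deleting the connected set $(V\setminus B)\cup\Gamma[Y]$. So $X$ is again a base.

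In both cases $X$ is mapped to $v$, by Lemma 2.3. Claim 3 therefore applies to all parts. Role atoms within $X$, or between $X$ and $V\setminus B$, become loops at $v$. Now apply (A3). ∎

### 2.4 Step III: Many inclusions in a small TBox

Fix concepts $C_1,\dots,C_m$, and consider GCIs whose left side is a conjunction of some $C_i$ and whose right side is some $C_j$. A *succinct family* is the set of such GCIs output by a Boolean circuit on the inputs $y\in\{0,1\}^k$. Unused inputs may output a tautology.

**Lemma 2.8.** *From the concepts and the circuit one can compute in polynomial time a TBox $\mathcal T$, built by $\mathcal{ALC}$ constructors from the $C_i$ and fresh symbols, such that:*

1. *every model of $\mathcal T$ satisfies the family;*
2. *every interpretation with at least $2^{m+k}$ elements that satisfies the family expands to a model of $\mathcal T$.*

*Proof.* Take fresh concept names $X_1,\dots,X_m,Y_1,\dots,Y_k$ and fresh roles $s_0,\dots,s_k$. The TBox states the following.

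- Every element has an $s_i$-successor, for $0\leq i\leq k$.
- $C_j\sqsubseteq\forall s_0.X_j$ and $\neg C_j\sqsubseteq\forall s_0.\neg X_j$, for all $j$.
- For $i\geq1$, an $s_i$-step flips $Y_i$ and preserves all other $X$- and $Y$-bits.
- At every element, the GCI coded by the $Y$-bits is true when each $C_j$ is read as $X_j$. This takes one fresh name per gate.

Let $v$ be an element of a model. Starting from an $s_0$-successor of $v$, we reach every value of $Y$ while $X$ keeps the truth values of the $C_j$ at $v$. This proves (1).

For (2), let $H\subseteq\{0,1\}^m$ be the set of realised truth vectors. Interpret $X$ and $Y$ by a surjection from the domain onto $H\times\{0,1\}^k$, and let each $s_i$ contain all pairs that its axioms permit. ∎

### 2.5 Step IV: Thin pieces

In this step and the next, $G$ has no $\theta_t$ minor. It may still have exponentially many pieces: the complete bipartite graph $K_{2,n}$ has no $\theta_3$ minor. Call $B$ *thin* if $B=V$, or if $B$ is a piece with $|\Gamma(B)|<t$. A thin set is a component of $G-\Gamma(B)$, so there are only $|V|^{O(t)}$ of them.

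Fix a match $\pi$ of $p$ in a forest. Its image is a subtree $T$ of the skeleton, and every edge of $T$ is the image of an atom. Let $T(\omega,\rho)$ be the ball of radius $\rho$ around $\omega$ in $T$.

**Lemma 2.9.** *Let $B$ be thin, let $\omega\in T$, and suppose that $\Gamma(B)$ is mapped into $T(\omega,t)$. Then $B$ has a base $X$, mapped into $T(\omega,4t+1)$, such that every part $D$ satisfies the following.*

1. *$D$ is thin and $\Gamma(D)\subseteq X$.*
2. *There is a node $\omega_D\in T(\omega,3t+1)$ such that $\Gamma(D)$ is mapped into $T(\omega_D,t)\setminus\{\star\}$.*

*Proof.* Put $\rho=3t+1$ if $\star\in T(\omega,2t)$, and $\rho=t$ otherwise. In both cases $\star\notin T(\omega',t)$ for every node $\omega'$ at distance exactly $\rho$ from $\omega$.

*Leaving the ball.* Let $A=V\setminus B$ or, if $B=V$, let $A$ consist of one class mapped to $\omega$. Apply Lemma 2.4 to the classes outside $A$ that are mapped outside $T(\omega,\rho)$. Let $B'\subseteq B$ be a resulting piece, with its component $C$.

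Every edge leaving $B'$ ends in a class mapped into $T(\omega,\rho)$. For ends in $A$ this follows from the hypothesis. The image of $C$ lies in one component of $T-T(\omega,\rho)$, which is attached to the ball by a single edge. So $\Gamma(B')$ is mapped to one node $\omega'$ at distance $\rho$ from $\omega$. Let $Y$ be the set of classes of $B'$ mapped into $T(\omega',t)$.

*Finding small cuts.* Call $U\subseteq B'$ *good* if $\Gamma(U)\subseteq Y$ and $|\Gamma(U)|<t$. We claim that every $z\in B'\setminus Y$ lies in a good set.

If some $Z\subseteq Y$ with $|Z|<t$ separates $z$ from $V\setminus B'$, then the component of $z$ in $G-Z$ is good. Suppose that there is no such $Z$. Apply Menger's theorem with capacity one on $Y$ and unbounded capacity elsewhere. It gives $t$ simple paths from $V\setminus B'$ to $z$, no two of which share a vertex of $Y$. We may assume that only their first vertices lie outside $B'$.

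Each path starts at a class mapped to $\omega'$, so its next $t$ vertices lie in $Y$. Split each path at its first vertex in $B'\setminus Y$. Every initial segment has at least $t$ inner vertices, all in $Y$. These vertices lie on no other initial segment and on no final segment. The union of the final segments is a connected subset of $B'$, since they all end in $z$. Contracting this union and the connected set $V\setminus B'$ exhibits a $\theta_t$ minor. This contradiction proves the claim.

*Uncrossing.* Cover $B'\setminus Y$ by good sets whose sizes have the least possible sum. Suppose that two of them, $U$ and $U'$, touch. Then $U_1=U\setminus\Gamma[U']$ and $U_2=U'\setminus\Gamma[U]$ are proper subsets of $U$ and $U'$, respectively. We have
$$\Gamma(U_1)\subseteq(\Gamma(U)\setminus U')\cup(\Gamma(U')\cap U),$$
and symmetrically for $U_2$. Hence both neighbourhoods lie in $Y$, and we obtain the standard inequality
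$$|\Gamma(U_1)|+|\Gamma(U_2)|\leq|\Gamma(U)|+|\Gamma(U')|.$$
So one of the two sets, say $U_1$, is good. Since $U\setminus U_1\subseteq U'\cup Y$, we can replace $U$ by $U_1$, contradicting minimality. Thus no two sets of the cover touch.

*Forming pieces.* Apply Lemma 2.4 with $A=V\setminus B'$ to the union of the cover. Each component of this union is a component of one good set $U$. So every resulting piece $D\subseteq B'$ has $\Gamma(D)\subseteq\Gamma(U)\subseteq Y$ for some good $U$. It is therefore thin and satisfies (2) with $\omega_D=\omega'$.

Do this for every $B'$, and let $X$ be $B$ without all the pieces $D$. These pieces do not touch, so $\Gamma(D)\subseteq X$. In particular $X$ is non-empty, and it is a base with parts $D$. Each class of $X$ is mapped into $T(\omega,\rho)$ or into one of the balls $T(\omega',t)$, hence into $T(\omega,4t+1)$. ∎

### 2.6 Step V: Rolling up thin pieces

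The neighbours of a thin piece are matched to several nearby elements. We tell these elements apart by a colouring that is injective on small balls, a device also used for coloured blocking [GIM18].

Fix $d$ and put $\ell=4t+2$. Let $u$ be a fresh role. In this step, distances in an interpretation are measured along $u$ and the role names of $q$, in either direction. We use $(d+|\mathsf N|+1)^{4\ell+1}$ colours $\kappa$, each with a fresh name $\mathrm{Col}_\kappa$. For every thin $B$ and every map $f$ from the classes in $\Gamma(B)$ to colours, take a fresh name $P_{B,f}$. Here $M_p$ stands for $P_{V,\emptyset}$.

A *test* is a concept $\mathrm{Col}_\kappa$, $\mathrm{Col}_\kappa\sqcap A$, $\mathrm{Col}_\kappa\sqcap\exists r.\mathrm{Col}_\lambda$ or $P_{B,f}$, with $A$ and $r$ from $q$. For each test $C$ take fresh names $\Diamond_0C,\dots,\Diamond_\ell C$, and write $\Diamond C$ for the last one. The axioms are as follows.

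**(B1)** Every element has a colour, and $u(a,b)$ holds for all $a,b\in\mathsf N$.

**(B2)** For each test $C$, each $i<\ell$, and each $r$ that is $u$ or occurs in $q$:
$$C\sqsubseteq\Diamond_0C,\qquad \Diamond_iC\sqcup\exists r.\Diamond_iC\sqsubseteq\Diamond_{i+1}C,\qquad\Diamond_iC\sqsubseteq\forall r.\Diamond_{i+1}C.$$

**(B3)** Let $B$ be thin, and let $X$ be a base whose parts $D$ are thin and satisfy $\Gamma(D)\subseteq X$. Let $\nu$ colour the variables of $X\cup\Gamma(B)$, constantly on each class of $\Gamma(B)$ and of each $\Gamma(D)$. Write $P_{B,\nu}$ and $P_{D,\nu}$ for the names given by the restrictions of $\nu$. Then $P_{B,\nu}$ subsumes the conjunction of

- $\Diamond\mathrm{Col}_{\nu x}$, for $x\in X\cup\Gamma(B)$;
- $\Diamond(\mathrm{Col}_{\nu x}\sqcap A)$, for $A(x)\in p$ with $x\in X$;
- $\Diamond(\mathrm{Col}_{\nu x}\sqcap\exists r.\mathrm{Col}_{\nu y})$, for $r(x,y)\in p$ with $x,y\in X\cup\Gamma(B)$;
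- $\Diamond P_{D,\nu}$, for all parts $D$.

All these axioms are in $\mathcal{ALC}$. For fixed $t$, (B1) and (B2) have size polynomial in $|q|+|\mathsf N|+d$. An instance of (B3) is computed in polynomial time from $(B,X,\nu)$, so (B3) is a succinct family with a polynomial-size circuit.

**Lemma 2.10.** *Every model of (B1)–(B3) detects $p$.*

*Proof.* Fix a forest match $(\pi,h)$. Choose for each element one of its colours, and let $\nu x$ be the chosen colour of $h(\pi(x))$. We show the following by induction on $|B|$. If $B$ is thin, $w$ is in the image of $\pi$, and $\Gamma(B)$ is mapped into $T(\bar w,t)\setminus\{\star\}$, then $P_{B,\nu}$ holds at $h(w)$. The case $B=V$ is the lemma.

Take $X$ from Lemma 2.9 with $\omega=\bar w$. By Lemma 2.3, $\nu$ is constant on each class of $\Gamma(B)$ and of each $\Gamma(D)$. For each part $D$, choose an element $w_D$ in the image of $\pi$ with node $\omega_D$. By induction, $P_{D,\nu}$ holds at $h(w_D)$.

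If the nodes of two elements in the image of $\pi$ have distance $k$ in $T$, then their $h$-images have distance at most $k+1$. Indeed, the edges of $T$ are images of atoms, and the passage through $\star$ costs at most one $u$-step. So every test required by (B3) holds within distance $\ell$ of $h(w)$. Now apply (B2) and (B3). ∎

**Lemma 2.11.** *Let $\mathcal J$ have an $\mathsf N$-homomorphism to an $(\mathsf N,F)$-forest $\mathcal W$ whose elements have at most $d$ children each. Then $\mathcal J$ expands to a model of (B1)–(B3) in which $M_p$ holds everywhere if $\mathcal W\models p$, and nowhere otherwise.*

*Proof.* We first expand $\mathcal W$. Let $u$ consist of all pairs of named elements. Every element then has at most $d+|\mathsf N|$ neighbours. A greedy colouring therefore gives different colours to any two distinct elements at distance at most $4\ell$.

Let $\Diamond_iC$ hold exactly within distance $i$ of $C$. Let $P_{B,f}$ hold at $v$ if the atoms with a variable in $B$ have a match that sends each class $z\in\Gamma(B)$ to an element of colour $f(z)$ within distance $\ell$ of $v$. Then (B1) and (B2) hold, and $M_p$ is as required.

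Suppose that $v$ satisfies the premise of (B3). Each colour occurs at most once within distance $2\ell$ of $v$. Send each $x\in X\cup\Gamma(B)$ to the element of colour $\nu x$ within distance $\ell$ of $v$. By uniqueness of colours, this satisfies the atoms listed in (B3). The match witnessing $\Diamond P_{D,\nu}$ sends $\Gamma(D)$ to elements of the prescribed colours within distance $2\ell$ of $v$, so it agrees with our assignment. The union of these matches witnesses $P_{B,\nu}$ at $v$.

In $\mathcal J$, let $u$ again consist of all pairs of named elements, and interpret each fresh concept name by its preimage. Every GCI above is equivalent to one with a positive existential left side, possibly using an inverse role, and a disjunction of fresh names on the right. Such GCIs transfer from $\mathcal W$ to $\mathcal J$. ∎

### 2.7 Step VI: The reductions

We now take the axioms for all components of $q$ together, with separate $P$- and $Q$-names for each component. The last group of axioms combines the components.

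**(C)** The assertions $u(a,b)$ for $a,b\in\mathsf N$. The GCIs $M_p\sqsubseteq\forall r.M_p$ and $\exists r.M_p\sqsubseteq M_p$, where $r$ is $u$ or a role name of $\mathcal K$. For each disjunct with components $p_1,\dots,p_k$, the GCI $M_{p_1}\sqcap\dots\sqcap M_{p_k}\sqsubseteq\bot$.

**Lemma 2.12.** *Let $\mathcal K$ be component-closed and (finitely) locally $F$-forest-like. If some (finite) model $\mathcal I$ of $\mathcal K$ and (C) detects every component of $q$, then $\mathcal K\not\models_{(\mathrm{fin})}q$.*

*Proof.* Prune $\mathcal I$ to a model $\mathcal I'$ of $\mathcal K$. Take $\mathcal J$ from Definition 2.1 for $\mathcal I'$ and the number of variables of $q$. Suppose that $\mathcal J$ satisfies a disjunct. Then each of its components $p$ has a forest match in $\mathcal I'$, which is also one in $\mathcal I$. So $M_p$ holds at an element of $\mathcal I'$, and by (C) at all named elements. This contradicts the last axiom of (C). ∎

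We can now state the first main theorem.

**Theorem 2.13.** *Let $\mathcal L$ be an abstract DL. Consider inputs $(\mathcal K,q,F)$, where $\mathcal K$ is a (finitely) locally $F$-forest-like $\mathcal L$-KB and $q$ is a UCQ. Assume that $\mathcal L$ is two-way or that all role names of $q$ are in $F$. Put $n=|\mathcal K|+|q|+\beta_F(q)$.*

**(a)** *Whether $\mathcal K\models_{(\mathrm{fin})}q$ is decidable in time $2^{\mathsf{poly}(n)}\cdot\mathsf{SAT}_{\mathcal L}(\mathsf{poly}(n))$.*

**(b)** *If $\mathcal K$ is component-closed, one can compute in time $\mathsf{poly}(n)$ a KB $\mathcal S$ such that*
$$\mathcal K\models_{(\mathrm{fin})}q\iff\mathcal K\cup\mathcal S\text{ has no (finite) model}.$$
*The KB $\mathcal S$ depends only on $q$, $F$ and the individual and role names of $\mathcal K$. In particular, time $\mathsf{poly}(n)+\mathsf{SAT}_{\mathcal L}(\mathsf{poly}(n))$ suffices.*

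*Proof.* (a) Let $\Psi_0$ be the set of all assertions $A(a)$, $r(a,b)$ and $Q_B(a)$, with $a,b\in\mathsf N$ and $A,r$ from $q$. For each $\Psi\subseteq\Psi_0$ and each choice of one component per disjunct, form the spoiler consisting of

- (A1)–(A3);
- the negations of the assertions in $\Psi_0\setminus\Psi$;
- the conclusions of the rules (A4) whose premises all lie in $\Psi$;
- $M_p\sqsubseteq\bot$ for the chosen components $p$.

Each spoiler has size $\mathsf{poly}(n)$, and all of them can be listed in time $2^{\mathsf{poly}(n)}$. We answer that $q$ is entailed iff no spoiler is (finitely) satisfiable together with $\mathcal K$.

Given a (finite) countermodel, take its intended expansion. Let $\Psi$ consist of the true assertions of $\Psi_0$, and choose a false component in each disjunct. By Lemma 2.6, the corresponding spoiler holds.

Conversely, a (finite) model of $\mathcal K$ and a spoiler satisfies (A4). By Lemma 2.7, the chosen components have no forest match in it. Definition 2.1 then gives a (finite) countermodel.

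(b) Take fresh concept names $O_a$ and assert $O_a(a)$ for $a\in\mathsf N$. We turn each rule (A4) with conclusion $P_B(a)$ into a GCI with right side $P_B$. Its left side is the conjunction of

- $O_a$;
- $\exists u.(O_b\sqcap C)$, for each premise $C(b)$;
- $\exists u.(O_b\sqcap\exists r.O_c)$, for each premise $r(b,c)$.

Given the assertions on $O_a$ and $u$, the GCI implies the rule. The rule implies the GCI when each $O_a$ holds at $a$ alone. These GCIs form a succinct family indexed by $(B,X,\nu,a)$. Let $\mathcal S$ consist of (A1)–(A3), (C), the assertions $O_a(a)$, and the TBox that Lemma 2.8 gives for this family. By Fact 1.1, it can be computed in time $\mathsf{poly}(n)$.

A (finite) model of $\mathcal K\cup\mathcal S$ yields a (finite) countermodel by Lemmas 2.8(1), 2.7 and 2.12.

Conversely, take a (finite) countermodel. Copying creates no new query answers, so we may assume that it is as large as Lemma 2.8(2) requires. Take its intended expansion, let $O_a$ hold at $a$ alone, and let $u$ consist of all pairs of named elements. Then (C) holds, and Lemmas 2.6 and 2.8(2) give a model of $\mathcal K\cup\mathcal S$ on the same domain. ∎

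By Fact 2.2 and Lemma 2.3(2), the main theorem of [Bed21] is the case of (a) in which every role is forward. For component-closed KBs, (b) removes its exponential factor. The second main theorem removes the dependence on $\beta_F(q)$ for narrow KBs and theta-free queries.

**Theorem 2.14.** *Fix $t$ and an abstract DL. Given $F$, $d$, a component-closed $(F,d)$-narrow KB $\mathcal K$ and an $(F,t)$-theta-free UCQ $q$, one can compute in time polynomial in $|\mathcal K|+|q|+d$ an $\mathcal{ALC}$-KB $\mathcal S$ such that $\mathcal K\models q$ iff $\mathcal K\cup\mathcal S$ is unsatisfiable.*

*Proof.* Let $\mathcal S$ consist of (B1), (B2), (C) and the TBox that Lemma 2.8 gives for (B3). A model of $\mathcal K\cup\mathcal S$ yields a countermodel by Lemmas 2.8(1), 2.10 and 2.12.

Conversely, let $\mathcal I$ be a countermodel, and take $\mathcal J\to\mathcal W\to\mathcal I$ from narrowness. Then $\mathcal W\not\models q$. Copying makes $\mathcal J$ as large as needed and keeps a homomorphism to $\mathcal W$. Apply Lemma 2.11 to all components, with the same colouring. The resulting expansion also satisfies (C), and Lemma 2.8(2) extends it to a model of $\mathcal K\cup\mathcal S$. ∎

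**Remark 2.15.** Both closure conditions are needed for an $\mathcal{ALC}^\cap$-KB $\mathcal S$ as in Theorem 2.13(b), even when all roles are forward.

For pruning, extend $\mathcal{ALC}^\cap$ by axioms "$A$ is non-empty", and let $q=A(x)\wedge B(y)$. Then $\mathcal S$ must have a model with non-empty $A$ and a model with non-empty $B$. Their disjoint union, with the names taken from the first, satisfies $\mathcal S$ and both axioms. But these axioms entail $q$.

For copying, allow an axiom saying that every element is one of a list of individuals. A KB can then describe a loop-free triangle exactly, so that entailment expresses 3-colourability. Satisfiability of $\mathcal K\cup\mathcal S$ over three elements is in NP. A polynomial-time construction of $\mathcal S$ would thus give NP = coNP.

## 3 Logics with inverse roles and self-loops

### 3.1 Upper bounds

Call $F$ *separated* in a $\mathcal{ZIQ}$-KB if two conditions hold. No name from $F$ occurs under $\mathsf{Self}$. Every simple role or role inclusion that mentions a name from $F$ mentions only names from $F$, and no inverse. The empty set is always separated. In an $\mathcal{ALCH}b_{\mathsf{reg}}\mathcal Q$-KB, so is the set of all role names.

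The next lemma is a selective form of the usual unravelling. For binary numbers we use a theorem of Eisenbrand and Shmonin [ES06]: a non-negative integer combination of vectors from $\{0,1\}^m$, with $m\geq1$, is also such a combination of at most $2m\log_2(4m)$ of these vectors.

**Lemma 3.1.** *If $F$ is separated in a $\mathcal{ZIQ}$-KB $\mathcal K$, then $\mathcal K$ is $(F,d)$-narrow for some $d$ polynomial in $|\mathcal K|$.*

*Proof.* Let $\mathcal I\models\mathcal K$. We may assume that concept and role names outside $\mathcal K$ are empty. The *forward link* from $e$ to $e'$ is the set of roles in $F$ that hold of $(e,e')$. The *two-way link* is the set of roles $r$ and $r^-$ with $r\notin F$ that hold of it. Empty links are ignored. By separation, each simple role is evaluated on links of one kind.

We build $\mathcal W$ and $h:\mathcal W\to\mathcal I$ from the top, starting with the named part of $\mathcal I$. Each element $w$ receives the concept names of $h(w)$, and some links of $h(w)$ are *inherited* at $w$.

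- A named $w$ inherits all links to named elements.
- An unnamed $w$ inherits the two-way link from $h(w)$ to itself, as a loop. If $w$ was created for a two-way link, it also inherits the reverse link, which leads to its parent.

For some of the other links of $h(w)$, we give $w$ a child that is mapped to the target of the link and is joined to $w$ by exactly that link. We select these links as follows.

First, represent each subconcept $\exists\rho.C$ by an automaton for $\rho$. Consider each state from which some run starting at $h(w)$ accepts at an element of $C$. If a fixed shortest such run begins with a link that is not inherited, select that link, with multiplicity one.

Second, give each remaining link the $0/1$ vector that says to which subconcepts ${\geq}n\,s.C$ it contributes. Take a finite set of these links that contains, for each such subconcept, all contributing links or at least $n$ of them. By [ES06], the sum of their vectors is obtained from polynomially many of them with suitable multiplicities. Select those.

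Let $\mathcal J$ arise from $\mathcal W$ by repeating each child, with its subtree, according to its multiplicity. This gives $\mathcal J\to\mathcal W\to\mathcal I$, and every link of $\mathcal J$ is a copy of a link of $\mathcal I$.

By induction on subconcepts of $\mathcal K$, an element of $\mathcal J$ satisfies the same subconcepts as its image. For ${\geq}n\,s.C$, the two counts are equal or both at least $n$. For $\exists\rho.C$, runs in $\mathcal J$ project to $\mathcal I$, and the converse follows by induction on the length of a shortest run. The named part is unchanged, so $\mathcal J\models\mathcal K$. ∎

For finite models we use covers of large girth and edge switching, in the spirit of [Ott04, PH09]. A *cover* of a graph is a graph with a surjective homomorphism onto it that is bijective on the neighbours of each vertex. Every finite graph has finite covers of arbitrarily large girth [Ott04].

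**Lemma 3.2.** *Every $\mathcal{ZIQ}$-KB is finitely locally $\emptyset$-forest-like.*

*Proof.* Let $\mathcal I$ be a finite model, and consider the graph that joins distinct elements related by some role. Take a finite cover $H$ of this graph with girth greater than $n+2$. For each named element $a$, take a separate copy $H_a$ of $H$ and choose in it a vertex $a^*$ over $a$.

For each pair of adjacent named elements $a,b$, let $b'\in H_a$ be the neighbour of $a^*$ over $b$, and let $a'\in H_b$ be the neighbour of $b^*$ over $a$. Replace the edges $a^*b'$ and $b^*a'$ by $a^*b^*$ and $a'b'$. The result is still a cover. Lift concept names, loops and roles to it, and give $a^*$ the names of $a$. Covers preserve all $\mathcal{ZIQ}$ concepts and role inclusions, and the named part is unchanged. So we obtain a finite model $\mathcal J$ with an $\mathsf N$-homomorphism to $\mathcal I$.

Now disregard the edges $a^*b^*$. The remaining new edges are pairwise disjoint and avoid the named elements. Consider a cycle through a new edge, or a path between two distinct named elements. It contains a segment within one $H_a$ that joins two distinct vertices, each of which is $a^*$ or has lost its edge to $a^*$. Together with at most two deleted edges, this segment closes a cycle of $H$. Hence the cycle or path is longer than $n$, and so is every cycle within one copy.

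It follows that every substructure of $\mathcal J$ with at most $n$ elements is an $(\mathsf N,\emptyset)$-forest. ∎

**Corollary 3.3.** *The following problems are ExpTime-complete.*

1. *For fixed $t$, unrestricted entailment of $(F,t)$-theta-free UCQs by $\mathcal{ZIQ}$-KBs in which the given set $F$ is separated.*
2. *Finite entailment by $\mathcal{ALCHIQ}b_{\mathsf{Self}}$-KBs of UCQs $q$ with $\beta_\emptyset(q)$ bounded by a fixed polynomial in $|q|$. This includes the UCQs whose disjuncts have outerplanar Gaifman graphs.*

*Proof.* Hardness holds already for $\mathcal{ALC}$ and the query $A(x)$ with $A$ fresh [BHLS17]. The upper bound in (1) follows from Theorem 2.14, Lemma 3.1 and the ExpTime bound for satisfiability [CEO09].

For (2), use Theorem 2.13 and Lemma 3.2. The resulting KB translates in the standard way into the guarded two-variable fragment with counting and a database, where finite satisfiability is in ExpTime [KP17]. Equalities between individual names can be handled by trying all identifications.

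In an outerplanar graph, the edges leaving a piece lie in one block. They are determined by a bridge or by two edges on the outer cycle of that block. So there are only quadratically many pieces. ∎

### 3.2 The matching lower bound

The next proof adapts Lutz's hardness proof [Lut07], from which both the address gadget and the simulation of a reflexive symmetric role are taken. Hardness for $\mathcal{ALC}_{\mathsf{Self}}$ without a restriction on queries is due to [BR22]. We give the construction because we need the exact shape of the disjuncts.

**Lemma 3.4.** *UCQ entailment in $\mathcal{ALCI}$ and in $\mathcal{ALC}_{\mathsf{Self}}$ is 2ExpTime-hard even if the Gaifman graph of every disjunct is a subgraph of a theta graph.*

*Proof.* We reduce from acceptance by an alternating Turing machine that uses $2^m$ tape cells, where $m\geq1$ is polynomial in the input [CKS81]. We assume that all computations halt and stay on the tape.

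*The KB.* Using the usual encoding of binary counters, we write a polynomial-size $\mathcal{ALC}$-KB $\mathcal K_0$, with one role $s$ and one individual, that requires the following.

- A *configuration node* stores a non-rejecting state, a head position, a scanned letter and a phase in $\mathbb Z_3$. Unless it is initial, it also stores the position and the letter written in the preceding step. The individual is an initial configuration node.
- For every applicable transition in a universal state, and for some applicable transition in an existential state, there is a non-initial configuration node two $s$-steps below. It has the resulting state, head position and written data, and the next phase.
- Each configuration node is the root of a binary tree of depth $m$ whose leaves enumerate all addresses. Each leaf has a child, called a *cell*, which receives the address and the stored data.
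- If bit $i$ of the address is $b$, then the cell satisfies $\mathrm{Bit}_{i,b}\sqcap\neg\mathrm{Bit}_{i,1-b}$ and its leaf satisfies $\mathrm{Bit}_{i,1-b}\sqcap\neg\mathrm{Bit}_{i,b}$.
- Each cell has one *current* and one *previous* letter. At the head position, the current letter is the scanned one. In an initial configuration, the current letters spell the input, padded with blanks. In any other configuration, the current letter is the written one at the written position and equals the previous letter elsewhere.

*The query.* We first use an auxiliary relation $\sim$. Put $k=2m+3$. There is one disjunct for each phase $j$ and each pair of letters $\gamma\neq\gamma'$. It says that $x$ is a cell of phase $j$ with current letter $\gamma$, and that $y$ is a cell of phase $j+1$ with previous letter $\gamma'$. For each $1\leq i\leq m$ and $b\in\{0,1\}$, it also contains a path on fresh variables
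$$x\sim z_0\sim z_1\sim\dots\sim z_k\sim y,\qquad\mathrm{Bit}_{i,b}(z_0),\quad\mathrm{Bit}_{i,1-b}(z_k).$$

Suppose that the machine accepts. Encode an accepting run as a tree model of $\mathcal K_0$, with correct previous letters and a separate intermediate node for each successor configuration. Read $\sim$ as "equal or adjacent".

In a match, $z_0$ is $x$ or its leaf, and $z_k$ is $y$ or its leaf. So the configuration nodes of $x$ and $y$ have distance at most $3$. By the phases, the second is a successor of the first. If bit $i$ were $b$ at $x$ and $1-b$ at $y$, the path for $(i,b)$ would have $z_0=x$ and $z_k=y$. But these cells have distance $k+1$. Hence the addresses agree, which contradicts $\gamma\neq\gamma'$. So the query fails.

Conversely, suppose that the query fails in a model of $\mathcal K_0$, for some reflexive symmetric relation $\sim$ containing $s$. Starting from the individual, choose the required successors, and choose one cell per address for each configuration node reached. Let $x$ and $y$ be chosen cells with the same address in consecutive configurations.

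All paths of the query then match. If bit $i$ is $b$, take $z_0=x$ and let $z_k$ be the leaf of $y$. Otherwise let $z_0$ be the leaf of $x$ and take $z_k=y$. Thus the previous letter of $y$ is the current letter of $x$, and the chosen nodes describe an accepting run.

*Eliminating $\sim$.* Replace each atom $z\sim z'$ by $r(z,z'')\wedge r(z',z'')$ with $z''$ fresh. Take pairwise disjoint concept names $D_j$ for $j\in\mathbb Z_3$. Put the individual in $D_0$, and relativise the GCIs to $D=D_0\sqcup D_1\sqcup D_2$.

- In $\mathcal{ALCI}$, replace $\exists s.C$ by $\bigsqcup_j(D_j\sqcap\exists r.\exists r^-.(D_{j+1}\sqcap C))$ and add $D\sqsubseteq\exists r.\top$.
- In $\mathcal{ALC}_{\mathsf{Self}}$, replace $\exists s.C$ by $\bigsqcup_j(D_j\sqcap\exists r.(D_{j+1}\sqcap C))$ and add $\top\sqsubseteq\exists r.\mathsf{Self}$.

A model of either translation induces a model of $\mathcal K_0$ on $D$ in which $\sim$ is reflexive, symmetric and contains $s$.

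In the other direction, label the tree model by depth modulo $3$. For $\mathcal{ALCI}$, give the two ends of each tree edge a fresh common $r$-successor. For $\mathcal{ALC}_{\mathsf{Self}}$, let $r$ be the reflexive closure of $s$. In both cases $\sim$ relates exactly the equal or adjacent tree nodes.

So the machine accepts iff the query is not entailed. The Gaifman graph of each disjunct consists of $2m$ internally disjoint paths from $x$ to $y$, each with $2k+3$ inner vertices. It is a subgraph of $\theta_{2k+3}$. ∎

The two bounds together classify all minor-closed classes of query graphs.

**Theorem 3.5.** *Let $\mathcal{ALCI}\subseteq\mathcal L\subseteq\mathcal{ZIQ}$ or $\mathcal{ALC}_{\mathsf{Self}}\subseteq\mathcal L\subseteq\mathcal{ZIQ}$. Let $\mathcal G$ be a minor-closed class of graphs that contains the one-vertex graph. Consider unrestricted entailment by $\mathcal L$-KBs of UCQs whose disjuncts have Gaifman graphs in $\mathcal G$. This problem is ExpTime-complete if $\theta_t\notin\mathcal G$ for some $t$, and 2ExpTime-complete otherwise.*

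*Proof.* If $\theta_t\notin\mathcal G$, then all these queries are $(\emptyset,t)$-theta-free. Corollary 3.3(1) gives the upper bound, and the one-atom query in its proof gives the lower bound.

Otherwise $\mathcal G$ contains all subgraphs of theta graphs, so Lemma 3.4 gives hardness. The upper bound is known [BR19]. It also follows from Theorem 2.13 and Lemma 3.1, since $\beta_\emptyset(q)$ is at most exponential in $|q|$. ∎

Theorems 2.14 and 3.5 concern unrestricted entailment. For finite entailment, our bounds are those of Theorem 2.13 and Corollary 3.3(2). We make no claim about nominals or about transitive roles in queries.
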